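\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\FN}[1]{\left\|#1\right\|_F}
\newcommand{\TN}[1]{\left\|#1\right\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\def\mB{\mathbf{B}}\def\mC{\mathbf{C}}\def\mD{\mathbf{D}}\def\mE{\mathbf{E}}
\def\mF{\mathbf{F}}\def\mG{\mathbf{G}}\def\mH{\mathbf{H}}\def\mI{\mathbf{I}}
\def\mK{\mathbf{K}}\def\mM{\mathbf{M}}\def\mP{\mathbf{P}}\def\mR{\mathbf{R}}
\def\mX{\mathbf{X}}\def\mY{\mathbf{Y}}\def\hP{\widehat{\mathbf{P}}}
\def\e{\mathbf{e}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}

\begin{document}
\title{A Note on Element-wise Matrix Sparsification\\ with the Optimal Constant}
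\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given $\mX\in\RR^{m\times n}$, we sample its entries from a mixture of their squares and their absolute values, and we reweight the second component after every trial. The sketch is unbiased. For large matrices and $\epsilon=o(\FN{\mX})$, it reaches spectral norm error $\epsilon$ with high probability after
$(1+o(1))(\sqrt m+\sqrt n)^2\FN{\mX}^2/\epsilon^2$
trials. This removes the logarithmic factor from the bound of Kundu and Drineas, and no scheme that keeps entries and rescales them by positive factors has a smaller leading constant. The same guarantee holds for the coefficients of $\mX$ in any orthonormal basis of $\RR^{m\times n}$.
\end{abstract}

\section{Introduction}
Element-wise sparsification goes back to~\cite{AM07} and was refined in~\cite{DZ11,AKL13}. Kundu and Drineas~\cite{KD14} drew entries independently from a mixture of their squares and absolute values. They proved that, for $\epsilon\le\FN{\mX}$,
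\begin{equation}\label{eqn:KD}
6\max\{m,n\}\ln\left((m+n)/\delta\right)\FN{\mX}^2/\epsilon^2
\end{equation}
samples give spectral norm error $\epsilon$ with probability $1-\delta$. A deterministic bound of this type is in~\cite{Zou12}. Later,~\cite{BKKS21} obtained a bound that is much better for numerically sparse matrices, but keeps the logarithm and has the same order in the worst case.

Several general tools also bear on the problem. A bound without the logarithm can be extracted from the rank-one sparsification theorem of~\cite{BSS12}, which misses the Ramanujan number of terms by a factor of two. One can also be extracted from~\cite{MSS15}, whose estimate has the same shape as ours but is only guaranteed with positive probability. The polynomial-time Kadison--Singer theorem of~\cite{EJ26} and the Matrix Spencer theorem of~\cite{AS26} select good outcomes at the loss of a constant factor. The inequalities of~\cite{BvH24}, derandomized in~\cite{WLZ26}, have sharp leading terms, but their remainders are negligible here only if $\FN{\mX}^2/\epsilon^2$ exceeds a power of $\ln(m+n)$.

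Theorem~\ref{thm:main} keeps the unbiased sampling operator of~\cite{KD14} and lets the probabilities depend on the earlier trials. It replaces the factor $6\max\{m,n\}\ln((m+n)/\delta)$ in~(\ref{eqn:KD}) by $O(m+n+\ln(1/\delta))$ for all parameters, and by $(1+o(1))(\sqrt m+\sqrt n)^2$ when $\epsilon/\FN{\mX}\to0$, however slowly, and $\ln(e/\delta)=o(m+n)$. The summands need not have low rank, so the theorem applies in every orthonormal basis. Theorem~\ref{thm:lower} gives matching lower bounds. The price is computation, since every trial needs an eigendecomposition. Our potential is a variant of the barrier of~\cite{BSS12}, and the idea of sampling with barrier-dependent probabilities is taken from~\cite{LS15}. The sharp constant comes from a Frobenius norm correction to the barrier, together with an identity that balances its row and column blocks.

\section{Our Results}
We describe the sampling procedure (Algorithm~1), bound its error (Theorem~\ref{thm:main}), and then state the lower bounds (Theorem~\ref{thm:lower}).

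\subsection{Notation}
Matrices are bold capitals and vectors are bold lowercase letters. The spectral and Frobenius norms are $\TN{\cdot}$ and $\FN{\cdot}$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\ip{\mX}{\mY}=\tr(\mX^T\mY)$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. For $\mY\in\RR^{m\times n}$ we set
$\widehat{\mY}=\left(\begin{smallmatrix}\mathbf 0&\mY\\ \mY^T&\mathbf 0\end{smallmatrix}\right)$.
We fix an orthonormal basis $\{\mP_k\}$ of $\RR^{m\times n}$ and write $\mX=\sum_kx_k\mP_k$. Element-wise sparsification is the case $k=(i,j)$, $\mP_k=\e_i\e_j^T$, $x_k=\mX_{ij}$.

\subsection{Algorithm}
The parameters are the number of trials $s$, a slack $\eta\in(0,1/5]$, a failure probability $\delta\in(0,1]$, and, as in~\cite{KD14}, a factor $\beta\in(0,1]$ that allows inexact probabilities. Put $\kappa=21$ and
\begin{gather*}
n_0=\left\lceil \kappa^2\eta^{-2}\ln(e/\delta)\right\rceil,\qquad \bar m=\max\{m,n_0\},\qquad \bar n=\max\{n,n_0\},\\
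\alpha=\min\left\{\frac{(\bar m\bar n)^{1/4}}{\sqrt{\beta s}},\ \frac{\eta}{16}\right\},\qquad
\theta=2(1+\eta)\alpha,\qquad
\mD=\frac1\alpha\begin{pmatrix}\bar m\mI_{\bar m}&\mathbf 0\\ \mathbf 0&\bar n\mI_{\bar n}\end{pmatrix}.
\end{gather*}
We pad $\mX$ and all the $\mP_k$ with zeros to size $\bar m\times\bar n$. For $\mM\succ\mathbf 0$ define the potential
$$\Phi(\mM)=\tr\mM^{-1}+\kappa\FN{\mM^{-1}}.$$
Given $\mE\in\RR^{\bar m\times\bar n}$, let $U(\mE)$ be the real number for which
\begin{equation}\label{eqn:M}
\mM=\mD+U(\mE)\mI-\widehat{\mE}\quad\text{satisfies}\quad \mM\succ\mathbf 0,\quad \Phi(\mM)=\theta .
\end{equation}
It exists and is unique, because the potential decreases strictly from $\infty$ to $0$ as the shift grows. With $\mR=\mM^{-1}$, $\nu=\FN{\mR}$ and $\omega=\kappa/\nu$, set
\begin{gather*}
\mF=\mR^2+\omega\mR^3,\qquad T=\tr\mF,\\
Q(\mH)=\tr(\mR^2\mH\mR\mH)+\omega\tr(\mR^3\mH\mR\mH)+\tfrac{\omega}{2}\tr(\mR^2\mH\mR^2\mH).
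\end{gather*}
Thus $-\mF$ is the gradient of $\Phi$ at $\mM$, and $Q$ is a positive definite quadratic form on symmetric matrices. The \emph{weights at $\mE$} are the positive numbers
\begin{equation}\label{eqn:weights}
w_k=r_k+\theta|g_k|+\sqrt{\theta v_k},
\end{equation}
where
$$r_k=\big\|\mR^{1/2}\hP_k\mR^{1/2}\big\|_F,\qquad g_k=\ip{\mF}{\hP_k}/T,\qquad v_k=Q(\hP_k-g_k\mI)/T.$$
In the element-wise case, all the weights are obtained from one eigendecomposition, the root of one monotone scalar equation, and $O((\bar m+\bar n)^3)$ further arithmetic operations.

\begin{algorithm}[ht]
\caption{Adaptive Matrix Sparsification Algorithm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mX=\sum_kx_k\mP_k\neq\mathbf 0$ and parameters $s,\eta,\delta,\beta$. Set $\mE_0=\mathbf 0$.
\FOR{$t=1,\ldots,s$}
\STATE Let $w_k$ be the weights at $\mE_{t-1}+\beta\mX/\FN{\mX}$. Take any probability distribution with
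\begin{equation}\label{eqn:prob}
p_k\ge\frac{\beta}{1+\eta}\left(\frac{x_k^2}{\FN{\mX}^2}+\eta\,\frac{|x_k|w_k}{\sum_l|x_l|w_l}\right)\quad\text{for all }k.
\end{equation}
\STATE Draw $k$ from it. Set $\mY_t=(x_k/p_k)\mP_k$ and $\mE_t=\mE_{t-1}+\beta(\mX-\mY_t)/\FN{\mX}$.
\ENDFOR
\STATE \textbf{Output:} $\cS(\mX)=\frac1s\sum_{t=1}^s\mY_t$, a combination of at most $s$ of the $\mP_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mX\in\RR^{m\times n}$ be nonzero, let $\{\mP_k\}$ be any orthonormal basis, let $\epsilon>0$, and put
$$L=(1+3\eta)^2\left(\sqrt{\bar m}+\sqrt{\bar n}\right)^2 .$$
The output of Algorithm~1 satisfies $\EE\,\cS(\mX)=\mX$. Moreover,
$$\TN{\cS(\mX)-\mX}\le\epsilon$$
holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[\textbf{(i)}] $\epsilon\le\frac\eta8\FN{\mX}$ and $s\ge\dfrac{L}{\beta\epsilon^2}\FN{\mX}^2$;
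\item[\textbf{(ii)}] $\epsilon>\frac\eta8\FN{\mX}$ and $s\ge\dfrac{8L}{\eta\beta\epsilon}\FN{\mX}$.
\end{enumerate}
\end{theorem}

With $\eta=1/5$ we get $L=O(m+n+\ln(1/\delta))$, which improves the order of both cases of \cite[Theorem~1]{KD14}. If $\ln(e/\delta)=o(m+n)$ and $\epsilon=o(\FN{\mX})$, we may let $\eta\to0$ slowly, and case~(i) applies with $L=(1+o(1))(\sqrt m+\sqrt n)^2$. A deterministic variant is given at the end of Section~\ref{sxn:upper}.

The probabilities of~\cite{KD14} do not achieve this. On the $n\times n$ matrix with entries $1/n$ they are uniform when $\beta=1$. If $s=Kn$ with $K$ fixed, each trial adds $1/K$ to a random entry. The busiest row then receives an unbounded number of samples, so the error tends to infinity in probability.

In terms of the stable rank $\mathbf{sr}(\mX)=\FN{\mX}^2/\TN{\mX}^2$, case~(i) reads as follows.
\begin{corollary}\label{cor:sr}
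If $\mathbf{sr}(\mX)\ge64\epsilon^2/\eta^2$ and $s\ge L\,\mathbf{sr}(\mX)/(\beta\epsilon^2)$, then $\TN{\cS(\mX)-\mX}\le\epsilon\TN{\mX}$ with probability at least $1-\delta$.
\end{corollary}

\begin{theorem}\label{thm:lower}
Let $m\ge n\to\infty$ and $\epsilon\to0$. In (i) and (ii), all entries of $\mX\in\RR^{m\times n}$ equal $1/\sqrt{mn}$, so that $\FN{\mX}=1$, and $\mB$ is any matrix with $s$ nonzero entries and $\TN{\mB-\mX}\le\epsilon$.
\begin{enumerate}
\item[\textbf{(i)}] If $\mB$ has nonnegative entries and $\ln(1/\epsilon)=o(\ln n)$, then $s\ge(1-o(1))(\sqrt m+\sqrt n)^2/\epsilon^2$.
\item[\textbf{(ii)}] If $n\epsilon^2\to\infty$, then $s\ge(1-o(1))m/\epsilon^2$, whatever the signs in $\mB$.
\item[\textbf{(iii)}] Suppose that $m/n$ has a finite limit. Let $\mX$ be any matrix of rank $r\ge1$ whose nonzero singular values equal one, with $r/\epsilon^2=o(n)$. There is an orthonormal basis such that every real combination $\mB$ of $s$ basis elements with $\TN{\mB-\mX}\le\epsilon$ has $s\ge(1-o(1))(\sqrt m+\sqrt n)^2r/\epsilon^2$.
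\end{enumerate}
\end{theorem}

By (i), our leading constant is optimal, for every aspect ratio, among all methods that keep entries and rescale them by positive factors. These include all element-wise importance sampling schemes, adaptive or not. By (ii), it is optimal among all sparse matrices when $m/n\to\infty$. By (iii), Corollary~\ref{cor:sr} is optimal as a statement about all bases, with no restriction on the coefficients. We leave open whether changing the signs of entries can help in the standard basis when $m/n$ is bounded. By (ii), it can save at most a factor of four in the worst case.

\section{Proof of Theorem~\ref{thm:main}}\label{sxn:upper}
Given the earlier trials, $\mY_t$ has mean $\sum_kx_k\mP_k=\mX$, so the sketch is unbiased. For the error bound we scale so that $\FN{\mX}=1$, write $m,n$ for the padded dimensions, and assume by symmetry that $m\ge n\ge n_0$. The padded $\mP_k$ are still orthonormal, so Bessel's inequality
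\begin{equation}\label{eqn:bessel}
\sum_k\ip{\mY}{\mP_k}^2\le\FN{\mY}^2
\end{equation}
holds. The diagonal blocks of the matrix $\mM$ in~(\ref{eqn:M}) are $a\mI_m$ and $b\mI_n$, and $\mM\succ\mathbf 0$ gives
\begin{equation}\label{eqn:ab}
\TN{\mE}^2<ab,\qquad\text{where}\quad a=\frac m\alpha+U(\mE)>0,\quad b=\frac n\alpha+U(\mE)>0 .
\end{equation}
It therefore suffices to control the growth of $U(\mE_t)$. We begin with a second-order bound on the potential.

\begin{lemma}\label{lem:taylor}
If $\mH$ is symmetric and $\gamma=\TN{\mR^{1/2}\mH\mR^{1/2}}<1$, then $\mM+\mH\succ\mathbf 0$ and
$$\Phi(\mM+\mH)\le\Phi(\mM)-\ip{\mF}{\mH}+Q(\mH)/(1-\gamma)^2 .$$
\end{lemma}
\begin{proof}
Let $\mK=\mR^{1/2}\mH\mR^{1/2}$. Then $\mI+\mK\succ\mathbf 0$ and $\mR'=(\mM+\mH)^{-1}=\mR^{1/2}(\mI+\mK)^{-1}\mR^{1/2}$. From $(\mI+\mK)^{-1}\preceq\mI-\mK+\mK^2/(1-\gamma)^2$ we get
$$\tr\mR'\le\tr\mR-\tr(\mR^2\mH)+\tr(\mR^2\mH\mR\mH)/(1-\gamma)^2 .$$
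For $|z|\le\gamma$ we have
$$\frac1{(1+z)^2}=1-2z+z^2\left(\frac2{1+z}+\frac1{(1+z)^2}\right)\le1-2z+\frac{3z^2}{(1-\gamma)^2}.$$
Averaging over $z$ between two points $x,y\in[-\gamma,\gamma]$ gives
$$\frac1{(1+x)(1+y)}\le1-x-y+\frac{x^2+xy+y^2}{(1-\gamma)^2}.$$
Work in an eigenbasis of $\mK$. Apply this to its $i$-th and $j$-th eigenvalues, multiply by $\mR_{ij}^2$, and sum over $i,j$. The result is
$$\FN{\mR'}^2\le\nu^2-2\tr(\mR^3\mH)+\frac{2\tr(\mR^3\mH\mR\mH)+\tr(\mR^2\mH\mR^2\mH)}{(1-\gamma)^2}.$$
The lemma now follows from $\kappa\FN{\mR'}\le\kappa\nu+\frac\omega2\big(\FN{\mR'}^2-\nu^2\big)$.
\end{proof}

The next lemma plays the role of a variance bound. Its last inequality determines the leading constant.

\begin{lemma}\label{lem:sums}
At every $\mE$ we have $\sum_kg_k^2\le1$, $\sum_kr_k^2\le\theta^2/2$, and $\sum_kv_k\le\theta/2$. Consequently $(\sum_kw_k^2)^{1/2}\le(1+\sqrt2)\theta\le\frac52\theta$.
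\end{lemma}
\begin{proof}
Let $\tr_1$ and $\tr_2$ denote the sums of the first $m$ and the last $n$ diagonal entries. Put
$$A_l=\tr_1\mR^l,\qquad B_l=\tr_2\mR^l,\qquad F_1=\tr_1\mF,\qquad F_2=\tr_2\mF,\qquad h=F_1F_2/T.$$
If $\mY\succeq\mathbf 0$ then $\mY_{ij}^2\le\mY_{ii}\mY_{jj}$, so~(\ref{eqn:bessel}), applied to the off-diagonal block, gives
\begin{equation}\label{eqn:psd}
\sum_k\ip{\mY}{\hP_k}^2\le4\tr_1\mY\,\tr_2\mY .
\end{equation}
In particular $\sum_kg_k^2\le4h/T\le1$.

\smallskip\noindent\emph{Summing over the basis.}
Write $\mR=\sum_i\rho_i\z_i\z_i^T$ with orthonormal $\z_i=(\z_i',\z_i'')\in\RR^m\times\RR^n$, and let $c_i=\TN{\z_i'}^2$. Since $\z_i^T\hP_k\z_j=\ip{\mP_k}{\z_i'(\z_j'')^T+\z_j'(\z_i'')^T}$, inequality~(\ref{eqn:bessel}) yields
$$\sum_k(\z_i^T\hP_k\z_j)^2\le c_i(1-c_j)+c_j(1-c_i)+2\ip{\z_i'}{\z_j'}\ip{\z_i''}{\z_j''}.$$
For $i\ne j$ the two inner products on the right add up to zero, so their product is at most zero. Hence, for all positive integers $l,l'$,
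\begin{equation}\label{eqn:sum}
\sum_k\tr(\mR^l\hP_k\mR^{l'}\hP_k)\le A_lB_{l'}+A_{l'}B_l+2\sum_ic_i(1-c_i)\rho_i^{l+l'} .
\end{equation}
With $l=l'=1$ we obtain $\sum_kr_k^2\le\frac12\big((\tr\mR)^2+\nu^2\big)\le\theta^2/2$.

Let $\mG=\mR^3+\frac32\omega\mR^4$, so that $\mathbf 0\preceq\mG\preceq\frac32\nu\mF$, and let $f_i=\rho_i^2+\omega\rho_i^3$. Applying~(\ref{eqn:sum}) to the three terms of $Q$ gives
$$\sum_kQ(\hP_k)\le A_1F_2+B_1F_1+\omega A_2B_2+3\nu\sum_ic_i(1-c_i)f_i .$$
The function $xy/(x+y)$ increases in both variables and $A_2+B_2=\nu^2$, so $\omega A_2B_2\le\kappa\nu h$. Concavity of $c(1-c)$ gives $\sum_ic_i(1-c_i)f_i\le h$. Next,
$$Q(\hP_k-g_k\mI)=Q(\hP_k)-2g_k\ip{\mG}{\hP_k}+g_k^2\tr\mG .$$
By~(\ref{eqn:psd}), $\sum_k\ip{\mG}{\hP_k}^2\le9\nu^2hT$. The middle terms therefore add up to at most $12\nu h$, by Cauchy--Schwarz. The last terms add up to at most $(4h/T)\cdot\frac32\nu T=6\nu h$. Since $\kappa+3+12+6=2\kappa$, we have
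\begin{equation}\label{eqn:v}
\sum_kv_k\le\frac{A_1F_2+B_1F_1+2\kappa\nu h}{T}=\frac\theta2+\frac\xi2\,(d-\kappa\nu\xi),
\end{equation}
where $d=A_1-B_1$, $\xi=(F_2-F_1)/T$, and we used $\theta=A_1+B_1+\kappa\nu$.

\smallskip\noindent\emph{Balancing the blocks.}
It remains to show that the last term of~(\ref{eqn:v}) is at most zero. Let $\chi=\tr_1-\tr_2$, $\mu=(a+b)/2$, and $\zeta=(a-b)/(a+b)\ge0$. For symmetric $\mY$ the contributions of $\mE$ to $\chi(\mM\mY)$ cancel, so
$$\chi(\mM\mY)=a\tr_1\mY-b\tr_2\mY=\mu\left(\chi(\mY)+\zeta\tr\mY\right).$$
First take $\mY=\mR$. As $\chi(\mI)=m-n=\alpha(a-b)=2\alpha\mu\zeta$, we find
$$d=\zeta(2\alpha-\tr\mR)=\zeta(\kappa\nu-2\eta\alpha)\le\kappa\nu\zeta .$$
Taking $\mY=\mR^2$ gives $\chi(\mR^2)=d/\mu-\zeta\nu^2$. Taking $\mY=\mF$ then gives
$$\mu T(\zeta-\xi)=d+\omega\chi(\mR^2)=\frac{\omega d}{\mu}-2\eta\alpha\zeta\le\zeta\left(\frac{\kappa^2}{\mu}-2\eta\alpha\right).$$
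Since $\mR_{ii}\ge1/\mM_{ii}$, we have $\theta\ge m/a+n/b\ge2n/\mu$. Thus $\mu\ge n/(2\alpha)\ge\kappa^2/(2\eta\alpha)$, and the right-hand side above is at most zero. It follows that $\xi\ge\zeta\ge0$ and $d\le\kappa\nu\xi$, so~(\ref{eqn:v}) gives $\sum_kv_k\le\theta/2$. The bound on the weights follows from the triangle inequality.
\end{proof}

We now bound the change in $U$ during the two halves of a trial.

\begin{lemma}\label{lem:step}
Let $g_k,v_k,w_k$ be computed at $\mE$. Then $U(\mE)\le U(\mE-\beta\mX)+\beta\sum_kx_kg_k$. Moreover, if $|\tau|w_k\le1/2$, then
$$U(\mE-\tau\mP_k)\le U(\mE)-\tau g_k+y,\qquad\text{where}\quad y=\frac{\tau^2v_k}{(1-|\tau|w_k)^2}\le\frac1\theta .$$
\end{lemma}
\begin{proof}
Matrix inversion is operator convex, and the trace and the Frobenius norm are convex and monotone on positive semidefinite matrices. So $\Phi$ is convex. Let $\mM'$ be the matrix~(\ref{eqn:M}) for $\mE-\beta\mX$. As $\Phi(\mM')=\Phi(\mM)$, convexity gives
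$$0\le\ip{\mF}{\mM'-\mM}=T\Big(U(\mE-\beta\mX)-U(\mE)+\beta\sum_kx_kg_k\Big),$$
which is the first claim.

For the second, put $z=|\tau|\sqrt{\theta v_k}\le1/2$. Then $y\le4z^2/\theta\le1/\theta$. Since $\nu\le\theta/21$,
$$\nu y+\sqrt{3\nu y/2}\le\big(2/21+\sqrt{2/7}\big)z\le z .$$
Let $\mH=\tau(\hP_k-g_k\mI)+y\mI$, so that $\ip{\mF}{\mH}=yT$. The quantity $\gamma$ of Lemma~\ref{lem:taylor} satisfies
$$\gamma\le|\tau|(r_k+\nu|g_k|)+\nu y\le|\tau|w_k-z+\nu y\le|\tau|w_k-\sqrt{3\nu y/2}<1 .$$
The triangle inequality for $\sqrt Q$, together with $Q(\mI)=\tr\mG\le\frac32\nu T$, gives
$$\sqrt{Q(\mH)/T}\le|\tau|\sqrt{v_k}+y\sqrt{3\nu/2}=\sqrt y\left(1-|\tau|w_k+\sqrt{3\nu y/2}\right)\le\sqrt y\,(1-\gamma).$$
By Lemma~\ref{lem:taylor}, $\mM+\mH\succ\mathbf 0$ and $\Phi(\mM+\mH)\le\theta-yT+yT=\theta$. This proves the claim, because
$\mM+\mH=\mD+(U(\mE)-\tau g_k+y)\mI-(\widehat{\mE}-\tau\hP_k)$.
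\end{proof}

We can now prove the theorem. Condition on the first $t-1$ trials and apply the lemmas at $\mE=\mE_{t-1}+\beta\mX$. By Lemma~\ref{lem:sums} and Cauchy--Schwarz, $\sum_l|x_l|w_l\le\frac52\theta$. Also $5\theta\le\eta/(1+\eta)$, because $\alpha\le\eta/16$ and $\eta\le1/5$. So~(\ref{eqn:prob}) implies
\begin{equation}\label{eqn:p}
p_k\ge\frac{\beta x_k^2}{1+\eta}+2\beta|x_k|w_k .
\end{equation}
Let $k$ be the sampled index and $\tau=\beta x_k/p_k$. Then $\mE_t=\mE-\tau\mP_k$ and $|\tau|w_k<1/2$. With $y$ as in Lemma~\ref{lem:step} and $W=y-\tau g_k$, that lemma gives
\begin{equation}\label{eqn:inc}
U(\mE_t)-U(\mE_{t-1})\le\EE(\tau g_k)+W=\EE y+(W-\EE W).
\end{equation}
From $(1-x)^2\ge1-2x$, inequality~(\ref{eqn:p}) and Lemma~\ref{lem:sums}, we obtain
\begin{align*}
\EE y&\le\sum_{l:\,x_l\ne0}\frac{\beta^2x_l^2v_l}{p_l-2\beta|x_l|w_l}\le\beta(1+\eta)\frac\theta2=\beta(1+\eta)^2\alpha,\\
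\EE(\tau g_k)^2&=\sum_{l:\,x_l\ne0}\frac{\beta^2x_l^2g_l^2}{p_l}\le\beta(1+\eta).
\end{align*}
We also have $0\le y\le1/\theta$ and $|\tau g_k|\le1/(2\theta)$. Hence $|W|\le3/(2\theta)$ and
$$\EE W^2\le2\,\EE y/\theta+2\,\EE(\tau g_k)^2\le3\beta(1+\eta)\le4\beta .$$
Take $\lambda=\eta\alpha/5$, so that $|\lambda W|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\EE\exp\big(\lambda(U(\mE_t)-U(\mE_{t-1}))\big)\le\exp\left(\lambda\EE y+4\beta\lambda^2\right)\le\exp\big(\lambda(1+3\eta)\alpha\beta\big).$$

At the start, $\Phi(\mD)=2\alpha+\kappa\alpha\sqrt{1/m+1/n}\le\theta$ because $n\ge n_0$, so $U(\mE_0)\le0$. We iterate the last display over $t$ and apply Markov's inequality. With probability at least $1-\delta$,
$$U(\mE_s)\le(1+3\eta)\alpha\beta s+\frac{5\ln(1/\delta)}{\eta\alpha}\le(1+3\eta)\alpha\beta s+\frac{\eta n}{\alpha}.$$
Now $\mE_s=\beta s(\mX-\cS(\mX))$. Writing $q=(\sqrt m+\sqrt n)^2/(\beta s)$, we conclude from~(\ref{eqn:ab}) that
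$$\frac{\TN{\cS(\mX)-\mX}^2}{(1+3\eta)^2}\le\left(\frac m{\alpha\beta s}+\alpha\right)\left(\frac n{\alpha\beta s}+\alpha\right)=q+\left(\frac{\sqrt{mn}}{\alpha\beta s}-\alpha\right)^2 .$$
There are two cases. If $\alpha=(mn)^{1/4}/\sqrt{\beta s}$, the right-hand side equals $q$. Otherwise $\alpha=\eta/16$ and $\alpha\le\sqrt{mn}/(\alpha\beta s)\le q/(4\alpha)$. The right-hand side is then at most $(q/(4\alpha)+\alpha)^2\le(q/(2\alpha))^2=(8q/\eta)^2$. In either case
\begin{equation}\label{eqn:final}
\TN{\cS(\mX)-\mX}\le\max\left\{\sqrt{\frac{L}{\beta s}},\ \frac{8L}{\eta\beta s}\right\}.
\end{equation}
Each of the hypotheses (i) and (ii) makes both terms at most $\epsilon$. This proves Theorem~\ref{thm:main}.

For a deterministic variant, set $\delta=\beta=1$ and choose in every trial the index with $x_k\ne0$ that minimizes $W$. By~(\ref{eqn:inc}), $U$ then grows by at most $(1+\eta)^2\alpha$ per trial, so~(\ref{eqn:final}) always holds.

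\section{Proof of Theorem~\ref{thm:lower}}
Write $S=\sqrt m+\sqrt n$. In parts (i) and (ii), Weyl's inequality gives $\sigma_1(\mB)\le2$ and $\sigma_2(\mB)\le\epsilon$. Together with the value of $\mB-\mX$ on the all-ones vectors, this shows that
\begin{equation}\label{eqn:basic}
\FN{\mB}^2\le4+n\epsilon^2,\qquad\sum_{i,j}\mB_{ij}\ge(1-\epsilon)\sqrt{mn}.
\end{equation}
By Cauchy--Schwarz, $s\ge(1-\epsilon)^2mn/(4+n\epsilon^2)$, which proves part (ii).

\paragraph{Part (i).}
This is a rectangular bound of Alon--Boppana type; see~\cite{ST18,CST22} for symmetric weighted versions. We count tree-like closed walks by an entropy argument, in the spirit of~\cite{Hoo05}.

We may assume that $s\le4m/\epsilon^2$. Since $n\epsilon^2\to\infty$, we may also assume $\FN{\mB}^2\le2n\epsilon^2$. The entries larger than $\tau=\epsilon^{3/2}\sqrt{n/m}$ add up to at most $\FN{\mB}^2/\tau\le2\sqrt{\epsilon mn}$, and we set them to zero. By~(\ref{eqn:basic}) and Cauchy--Schwarz, what is left has squared Frobenius norm
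$$V_0\ge(1-o(1))mn/s\ge n\epsilon^2/5.$$
Next, repeatedly set to zero any nonzero row or column whose squared norm is below $\sqrt\epsilon\,V_0/m$. This costs at most $2\sqrt\epsilon\,V_0$. We are left with a matrix $\mC$ such that $0\le\mC_{ij}\le\mB_{ij}$ and $V=\FN{\mC}^2\ge(1-o(1))mn/s$.

View the support of $\mC$ as a bipartite graph. Give the edge $e=(i,j)$ probability $\pi_e=\mC_{ij}^2/V$. For a vertex $v$ and an edge $e$ at $v$, let $\pi_v=\sum_{e'\ni v}\pi_{e'}$ and $\pi(e|v)=\pi_e/\pi_v$. By construction,
$$\pi(e|v)\le\frac{\tau^2m}{\sqrt\epsilon\,V_0}\le\rho:=5\sqrt\epsilon .$$
At each $v$, lay out the incident edges as arcs of lengths $\pi(e|v)$ on a circle of length one. Given $e$, pick a uniform point of its arc and move to a uniform point at distance more than $\rho$ from it. This defines a Markov kernel $K_v$ on the edges at $v$. It preserves $\pi(\cdot|v)$, and
$$K_v(e,e)=0,\qquad K_v(e,e')\le\pi(e'|v)/(1-2\rho).$$

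Fix a rooted plane tree with $k$ edges and with $j$ vertices at even depth. We map it into the graph by a random homomorphism $\varphi$. The root goes to a column $v$ with probability $\pi_v$, and its edges are drawn independently from $\pi(\cdot|v)$. At any other tree vertex, with image $v$ and with parent edge mapped to $e$, the child edges are drawn independently from $K_v(e,\cdot)$. By induction, the image of every tree edge has law $\pi$. With $f$ ranging over the edges and $t$ over the vertices of the tree,
$$\mathbb{P}(\varphi)\le(1-2\rho)^{-k}\prod_f\pi_{\varphi(f)}\prod_t\pi_{\varphi(t)}^{1-\deg t}.$$
The row and column marginals of $\pi$ have entropy at most $\ln m$ and $\ln n$. The numbers $\deg t-1$ add up to $j-1$ over odd depths and to $k-j$ over even depths. Summing over the $\varphi$ of positive probability and applying Jensen's inequality, we get
$$\sum_\varphi\prod_f\pi_{\varphi(f)}\ge(1-2\rho)^k\,\EE\prod_t\pi_{\varphi(t)}^{\deg t-1}\ge(1-2\rho)^km^{-(j-1)}n^{-(k-j)} .$$

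The depth-first tour of the tree maps to a closed walk of length $2k$, which contributes $V^k\prod_f\pi_{\varphi(f)}$ to $\tr(\mC^T\mC)^k$. The walk determines both the tree and $\varphi$: since $K_v(e,e)=0$, a step moves toward the root exactly when it uses the image of the current parent edge. All other closed walks contribute nonnegative amounts. The number of trees with parameters $k,j$ is the Narayana number
$\frac1k\binom kj\binom k{j-1}\ge\frac1k\binom{k-1}{j-1}^2$ (see~\cite[Section~3.1]{BS10}). By Cauchy--Schwarz and $(m^{-1/2}+n^{-1/2})^2=S^2/(mn)\le4/n$,
$$\sum_{j=1}^k\frac1k\binom{k-1}{j-1}^2m^{-(j-1)}n^{-(k-j)}\ge\frac1{k^2}\left(\frac{S^2}{mn}\right)^{k-1}\ge\frac n{4k^2}\left(\frac{S^2}{mn}\right)^{k}.$$
Therefore
$$\frac n{4k^2}\left(\frac{(1-2\rho)VS^2}{mn}\right)^k\le\tr(\mC^T\mC)^k\le\tr(\mB^T\mB)^k\le4^k+n\epsilon^{2k}.$$
Choose $k=\lfloor\ln n/(2\ln(2/\epsilon))\rfloor$. Then $k\to\infty$ and the right-hand side is at most $2n\epsilon^{2k}$. Taking $k$-th roots gives $\epsilon^2\ge(1-o(1))S^2/s$.

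\paragraph{Part (iii).}
Let $N=mn$ and $s_0=\lceil S^2r/\epsilon^2\rceil=o(N)$. We may assume $s\le s_0$. Let $\mathcal U:\RR^N\to\RR^{m\times n}$ be a uniformly random linear isometry subject to $\mathcal U(\mathbf 1/\sqrt N)=\mX/\sqrt r$, and take $\mP_k=\mathcal U\e_k$. Suppose that $\mB=\mathcal U\y$, that $\y$ has $s$ nonzero entries, and that $\TN{\mB-\mX}\le\epsilon$. Then
$$(1-\epsilon)r\le\ip{\mB}{\mX}\le\sqrt{rs/N}\,\TN{\y}.$$
The projection $\y'$ of $\y$ onto $\mathbf 1^\perp$ has $\TN{\y'}^2\ge(1-s/N)\TN{\y}^2$, and $\mathcal U\y'$ differs from $\mB-\mX$ by a multiple of $\mX$. Thus
\begin{equation}\label{eqn:y}
\TN{\y'}^2\ge(1-o(1))rN/s,\qquad\sigma_{r+1}(\mathcal U\y')\le\epsilon .
\end{equation}

Fix a small $\gamma>0$, and let $\mG$ be an $m\times n$ standard Gaussian matrix. By the Marchenko--Pastur theorem~\cite[Chapter~3]{BS10}, the empirical distribution of the $n$ numbers $\sigma_i(\mG)/S$ converges in probability to a law whose support has right endpoint one. So there is a constant $c\in(0,1/2)$ such that, with probability tending to one, at least $2cn$ of them exceed $1-\gamma$. Let $l=\lceil cn\rceil$ and
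$$f(\mY)=\frac1l\sum_{i=r+1}^{r+l}\sigma_i(\mY)\le\sigma_{r+1}(\mY).$$
This function is $l^{-1/2}$-Lipschitz for the Frobenius norm.

For a fixed unit vector $\z\perp\mathbf 1$, the matrix $\mathcal U\z$ is uniform on the unit sphere of $\mX^\perp$. It is distributed as the normalized projection of $\mG$ onto $\mX^\perp$. That projection has Frobenius norm $(1+o(1))\sqrt N$ in probability, and it differs from $\mG$ by a matrix of rank at most $r=o(n)$. Hence the median of $f(\mathcal U\z)$ is eventually at least $(1-2\gamma)S/\sqrt N$. L\'evy's inequality~\cite{Led01} says that a $1$-Lipschitz function on the unit sphere of $\RR^d$ falls $t$ below its median with probability at most $2e^{-(d-2)t^2/2}$. As $lS^2\ge cN$, it gives
$$\mathbb{P}\left[f(\mathcal U\z)<(1-3\gamma)S/\sqrt N\right]\le e^{-\Omega(N)} .$$

All possible vectors $\y'$ lie in a fixed union of $\binom N{s_0}$ subspaces of $\mathbf 1^\perp$, each of dimension at most $s_0$. Their unit spheres have a $\gamma\sqrt c$-net of total size at most $\binom N{s_0}(3/(\gamma\sqrt c))^{s_0}=e^{o(N)}$. Moving to the nearest net point changes $f$ by at most $\gamma/\sqrt n\le\gamma S/\sqrt N$. By a union bound, with probability tending to one,
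$$\sigma_{r+1}(\mathcal U\y')\ge(1-4\gamma)S\TN{\y'}/\sqrt N\qquad\text{for all such }\y'.$$
Combined with~(\ref{eqn:y}), this gives $\epsilon^2\ge(1-4\gamma-o(1))^2S^2r/s$. Letting $\gamma\to0$ slowly completes the proof.

\end{document}
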